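\documentclass[10pt,prl,onecolumn,aps,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Singular gaps at jamming for every uniformly convex objective under Gaussian constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We maximise an arbitrary function whose Hessian lies between two positive constants, subject to $\alpha N$ independent Gaussian linear constraints on $N$ variables. Each constraint confines a field to a half-line ($\alpha>2$) or a finite interval ($\alpha>1$) with the origin in its interior. This non-convex class contains the perceptron at all negative margins and perceptrons with anisotropic obstacles. We prove that every limiting gap distribution of the global optimum is isostatic and singular: the fraction of gaps in $(0,u]$ is at least $u^{2/3+o(1)}$. If the gaps have an exponent $\gamma<1$, then $1/3\le\gamma\le1/2$, and the forces, defined by a vanishing harmonic softening, have an exponent $\theta$ with $\gamma=1/(2+\theta)$. The proof uses neither a formula for the free energy nor numerical computation. We do not prove that $\gamma$ exists, or that its value is the same throughout the class.
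\end{abstract}
\maketitle

\paragraph{Introduction --}
Jammed sphere packings have many small gaps and few weak forces. The two densities behave as $r^{-\gamma}$ and $F^{\theta}$ near zero. Wyart argued that stability requires $\gamma\ge1/(2+\theta)$ and that packings saturate this bound \cite{W12,MW15}. The replica solution of hard spheres in infinite dimension gives $\gamma=0.41269$ and $\theta=0.42311$ \cite{CKPUZ}.

Franz and Parisi \cite{FP} found the same exponents in the spherical perceptron with negative margin. They also found that a random linear program, which is convex, is isostatic but has regular distributions. They conjectured that critical jamming is shared by a large class of non-convex problems, and proposed correlated obstacles, finite intervals and dilution as tests. They left open why the singularities come together with replica symmetry breaking.

The replica analysis was developed further in \cite{FPSUZ}. Parisi and Zamponi \cite{PZ} proved $\gamma=1/(2+\theta)$ within the scaling equations, taking the scaling solution as given. The strongest rigorous result is in \cite{OAI1}. For the isotropic, one-sided perceptron at margin $-1$, it establishes isostaticity, both power laws and the values of the exponents. Its proof starts from an exact variational formula for the free energy (see also \cite{OAI2}) and ends with a computer-assisted contraction argument.

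These results rest on solving a particular model. Here we show that the singularity follows from non-convexity, in an infinite-dimensional class of models which we do not solve. The class contains versions of the first two tests proposed in \cite{FP}. We obtain the bound $\gamma\ge1/3$ for all its members, and the saturation of Wyart's bound whenever a gap exponent $\gamma<1$ exists.

\paragraph{A polytope problem --}
Let $\xi^1,\dots,\xi^M$ be independent standard Gaussian vectors in $\R^N$, with $M=\lfloor\alpha N\rfloor$, and set $h_\mu(x)=\xi^\mu\cdot x/\sqrt N$. Fix $I=[-1,b]$ with $0<b\le\infty$. Assume $\alpha>1$ if $b<\infty$, and $\alpha>2$ if $b=\infty$. We maximise a function $H=H_N$ over
\begin{equation}
\cP=\{x\in\R^N:\ h_\mu(x)\in I\ \text{ for all }\mu\}.
\end{equation}
The function $H$ is deterministic and $C^1$, with $H(0)=0$. For constants $0<\tau\le L$ independent of $N$, it satisfies $|\nabla H(0)|\le L\sqrt N$ and
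\begin{equation}\label{curv}
\tau|x-x'|^2\le(x-x')\cdot\big(\nabla H(x)-\nabla H(x')\big)\le L|x-x'|^2 .
\end{equation}
No symmetry, product structure or relation between different $N$ is assumed. Since a convex function is maximised, the problem is non-convex.

For $H=|x|^2/2$ and $b=\infty$, the optimum $x^*$, rescaled to norm $\sqrt N$, is the jamming point of the perceptron. Its margin is $\kappa=-\sqrt N/|x^*|$. Finite $b$ gives a perceptron with interval constraints. Gaussian obstacles with a well-conditioned covariance $\Sigma$ give $H=x\cdot\Sigma^{-1}x/2$ after a change of variables. One may also add a non-mean-field interaction to $|x|^2/2$, such as $\sum_{\langle ij\rangle}J_{ij}[\cos(x_i-x_j)-1]$ on a cubic lattice with $|J_{ij}|\le1/24$.

\paragraph{Jamming --}
To define forces we soften the walls and maximise
\begin{equation}
E_\eta(x)=H(x)-\sum_\mu V_\eta(h_\mu),\qquad V_\eta(h)=\frac{\dist(h,I)^2}{2\eta}.
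\end{equation}
A constraint has gap $r(h)=\dist(h,\R\setminus I)$ and force $F(h)=|V_\eta'(h)|$.

Since the sequence $H_N$ is arbitrary, the empirical laws need not converge, so we consider all their limit points. A probability $\nu$ on $[0,\infty)^2$ is a \emph{jamming law} if for every $\delta>0$ there is $\eta\in(0,\delta)$ such that
\[
\limsup_{N\to\infty}\PP\big(\text{the empirical law of $(r,F)$ at some maximiser of $E_\eta$ is within $\delta$ of $\nu$}\big)>0,
\]
in the bounded-Lipschitz metric. An \emph{exact gap law} is defined in the same way, from the gaps alone at maximisers of $H$ on $\cP$. The empirical laws have bounded second moments with high probability, as shown in the Supplementary Material (SM). By compactness such limit laws exist, and the empirical laws approach the set of them in probability as $N\to\infty$ and then $\eta\to0$. Write
\[
G(u)=\nu(0<r\le u),\qquad W(f)=\nu(r=0,\ F\le f).
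\]

\begin{theorem}
Under the assumptions above, every jamming law has the following properties.
\begin{enumerate}
\item[(a)] It is isostatic: $\nu(r=0)=1/\alpha$.
\item[(b)] Its gaps are singular: $G(u)\ge u^{2/3+o(1)}$ as $u\to0$.
\item[(c)] If $G(u)=u^{1-\gamma+o(1)}$ for some $\gamma<1$, then $1/3\le\gamma\le1/2$, and
\[
W(f)=f^{1+\theta+o(1)}\ \text{ as } f\to0,\qquad \gamma=\frac1{2+\theta}.
\]
\end{enumerate}
The statements about gaps also hold for every exact gap law. Moreover:
\begin{enumerate}
\item[(d)] There are $t_1>t_2>\dots\to0$ with the following property. For all $j$ and $\epsilon>0$, with probability bounded below along a subsequence of $N$, there are $x,x'\in\cP$ with $H(x),H(x')\ge\max_\cP H-\epsilon N$ and $\big||x-x'|^2/2N-t_j\big|\le\epsilon$.
\end{enumerate}
\end{theorem}

\paragraph{The mechanism --}
We sketch the argument here and give the proof in the SM. For one-sided constraints, force balance at two jammed states gives
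\begin{equation}\label{two}
\sum_\mu\big(F^1_\mu r^2_\mu+F^2_\mu r^1_\mu\big)=(x^1-x^2)\cdot\big(\nabla H(x^1)-\nabla H(x^2)\big).
\end{equation}
This is Wyart's comparison between the cost of opening contacts and the gain from curvature, written as an equality. By (\ref{curv}), its right side is comparable to $Nt$, where $t=|x^1-x^2|^2/2N$.

The left side can be computed without knowing $H$. Panchenko's ultrametricity theorem \cite{P13} implies that one Gaussian constraint is described by the Parisi diffusion. This diffusion depends on the rest of the system through a concave function $\lambda(t)$, the susceptibility carried by states within distance $t$. We do not determine $\lambda$, but we prove that, up to factors $t^{o(1)}$,
\begin{equation}\label{pair}
G(\sqrt t)\gtrsim\lambda(t),\qquad G(\sqrt t)\gtrsim\sqrt{t/\lambda(t)} .
\end{equation}
The first bound comes from (\ref{two}): nearby competing states require small gaps. The second comes from a monotonicity formula for the Parisi equation: as $\lambda$ decreases, the drift accumulates fields at the wall. Multiplying the first by the square of the second eliminates $\lambda$ and gives $G(\sqrt t)^3\gtrsim t$.

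The diffusion representation follows \cite{BS,AC,AJ}. Force martingales and the two fluctuation scales used below also appear in \cite{OAI1}, and a two-replica integration by parts on the sphere is used in \cite{OAI2}. The Fisher--KPP form (\ref{kpp}) of the Parisi equation is used in \cite{PZ}. The new steps are the use of (\ref{two}) in place of a variational principle, and the monotonicity formula of Lemma~\ref{mono}.

\paragraph{Random linear programming --}
The linear program of \cite{FP} lives on the same polytope. Divide its constraints by $|\kappa|$ and regard its Gaussian offsets as an extra component of $\xi^\mu$. It then becomes the maximisation of $H=\sqrt N\,x_1$ over $\cP$. For this objective the right side of (\ref{two}) vanishes, so competing states cannot exchange force-bearing contacts. This accounts for its replica symmetry and its regular distributions.

The Theorem shows that this behaviour is fragile. For every $\tau>0$, the objective $\sqrt N\,x_1+\tau|x|^2/2$ has $G(u)\ge u^{2/3+o(1)}$.

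\paragraph{Conclusions --}
Under independent Gaussian constraints, uniformly positive and bounded curvature of the objective is enough for isostaticity, a power-law excess of small gaps, and competing states at arbitrarily small distances. If the gaps have an exponent $\gamma<1$, it is also enough for marginal stability.

This does not settle the full conjecture of \cite{FP}. The value $0.41269$ lies inside our interval, but the existence and the value of $\gamma$ remain open for general $H$. Diluted constraints, correlations between different obstacles, and local optima reached by algorithms are not covered.

\section{Supplementary material}

Constants $c,C>0$ do not depend on $N$, on $t$, or on the index $n$ introduced below. Let $A$ be the matrix with rows $\xi^\mu/\sqrt N$, and let $d(x)=\dist(Ax,I^M)$.

\paragraph{Geometry of the polytope --}

\begin{lemma}\label{geo}
Each of the following holds with probability tending to one.
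\begin{enumerate}
\item[(i)] $\|A\|\le C$, and $|x|\le C(\sqrt N+d(x))$ for all $x$.
\item[(ii)] $\dist(x,\cP)\le C\,d(x)$ for all $x$.
\item[(iii)] $\max_\cP H\ge cN$.
\item[(iv)] For given $R,\epsilon>0$ and a suitable $u=u(R,\epsilon)>0$, no $x$ with $|x|\le R\sqrt N$ has $(1+\epsilon)N$ fields within $u$ of $\partial I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The extreme singular values of $A$ tend to $\sqrt\alpha\pm1$. This bounds $\|A\|$ and settles the case $b<\infty$. For $b=\infty$, Gordon's inequality \cite{Gordon} gives $\min_{|x|=1}|(Ax)_-|\ge\sqrt{\alpha/2}-1-o(1)$.

(ii) A union bound gives $|A^Tz|\ge|z|/2$ for all $z$ with at most $cN$ nonzero entries. Splitting a general $z$ into its $cN$ largest entries and the rest yields
\[
|z|\le C\big(|A^Tz|+|z|_1/\sqrt N\big).
\]
Let $x'$ be the projection of $x$ on $\cP$. Then $x-x'=A^Tz$, where $z$ is an outward normal to $I^M$ at $Ax'$. Hence $\min(1,b)|z|_1\le z\cdot Ax'\le C\sqrt N|x-x'|$, and so $|z|\le C|x-x'|$. Finally $|x-x'|^2=z\cdot(Ax-Ax')\le|z|\,d(x)$.

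(iii) By \v Sid\'ak's inequality \cite{Sidak}, the standard Gaussian measure of $\cP\cap(-\cP)$ is at least the product of the measures of its slabs, hence at least $e^{-CN}$. This set therefore contains a point with $|x|\ge c\sqrt N$. By (\ref{curv}), $H(x)+H(-x)\ge\tau|x|^2$.

(iv) Take a $u\sqrt N$-net of the ball with at most $(3R/u)^N$ points. If such an $x$ exists, a net point has $(1+\epsilon/2)N$ fields within $C_\epsilon u$ of $\partial I$. Since $0\notin\partial I$, a centred Gaussian of any variance does this with probability $O(u)$. The union bound $2^M(3R/u)^N(C_\epsilon u)^{(1+\epsilon/2)N}$ tends to zero for small $u$.
\end{proof}

By (i), $E_\eta(x)\le CN-|x|^2$ for small $\eta$. Fix $R$ so that $\cP$ and $\{E_\eta\ge-N\}$ lie in the ball of radius $R\sqrt N/2$. Let $\mathcal B$ be the ball of radius $R\sqrt N$. If $\tilde H$ is $C\sqrt N$-Lipschitz on $\mathcal B$, then (ii) gives, on $\mathcal B$,
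\begin{equation}\label{soft}
\tilde H(x)-\frac{d(x)^2}{2\eta}\le\max_\cP\tilde H+C\sqrt N\,d(x)-\frac{d(x)^2}{2\eta}.
\end{equation}
Thus softening raises the maximum by at most $C\eta N$. Also, every point within $\eta N$ of the soft maximum has $\sum_\mu F_\mu^2=d^2/\eta^2\le CN$.

\paragraph{The cavity process --}
Given $\beta,T>0$, a potential $V$ and a probability $\pi$ on $[0,T]$, set
\[
y(t)=\beta\,\pi((t,T]),\qquad\lambda(t)=\int_0^ty(s)\,ds .
\]
Primes on functions denote $h$-derivatives. Let $\Phi$ solve
\begin{equation}\label{pde}
\partial_t\Phi=\tfrac12\big(\Phi''+y\,\Phi'^2\big),\qquad\Phi(0,\cdot)=-V,
\end{equation}
and put $m=\Phi'$. The cavity process runs from $t=T$ \emph{down} to $t=0$:
\begin{equation}\label{sde}
dX_t=y(t)\,m(t,X_t)\,|dt|+dB_t,\qquad X_T=0 .
\end{equation}
Here $B$ is a Brownian motion run in the same direction, and $\cF_t$ is generated by the path on $[t,T]$. Define
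\[
K(t)=\E\operatorname{Cov}\big(X_0,V'(X_0)\,\big|\,\cF_t\big).
\]

\begin{lemma}\label{cav}
Let $\nu$ be a jamming law or an exact gap law. For every large $n$ there are $\eta\le1/n$, $\beta\ge n\eta^{-4}$, $T\in[c,C]$, a probability $\pi$, and a potential with $\|V-V_\eta\|_{C^2}\le C/n$, such that:
\begin{enumerate}
\item[(i)] $\E X_0^2+\E V'(X_0)^2\le C$. As $n\to\infty$, the law of $(r(X_0),F(X_0))$ tends to $\nu$. For an exact gap law this refers to $r$ alone.
\item[(ii)] For every $\epsilon>0$ there is $u>0$, independent of $n$, with $\PP(\dist(X_0,\partial I)<u)\le(1+\epsilon)/\alpha$.
\item[(iii)] For every $t\in\operatorname{supp}\pi$,
\begin{equation}\label{rule}
\beta^{-1}+\tfrac\tau2\,t\le\alpha K(t)\le\beta^{-1}+2Lt .
\end{equation}
\item[(iv)] Every $t\in\operatorname{supp}\pi$ has the property in part (d) of the Theorem with $\epsilon=C/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
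\emph{Step 1: a Gibbs measure that selects $\nu$.}
The law $\nu$ lives on $\{rF=0\}$, so its marginals determine it. Choose a countable convergence-determining family of smooth functions of $r$ or of $F$, each constant near both ends of its range. For an exact gap law use only functions of $r$. The first $n$ of them define a smooth bounded map $\psi:\R\to\R^n$ of the field $h$. Let $\vartheta$ be the vector of their $\nu$-averages, and let $\Theta(x)=M^{-1}\sum_\mu\psi(h_\mu)$.

For a jamming law, choose $\eta\le1/n$ so that, with probability bounded below along a subsequence, some maximiser has $|\Theta-\vartheta|\le1/n$. Then choose $\zeta>0$ with $\zeta(1+\|\psi\|_{C^2})^2\le1/n$. For an exact gap law, $\psi$ does not involve $\eta$, so we choose $\zeta$ first and then $\eta\le\zeta/n^2$. Set
\[
\cE(x)=E_\eta(x)+v_0|x|^2-\zeta M|\Theta(x)-v|^2 .
\]
Let $\langle\cdot\rangle$ be the Gibbs average with density $e^{\beta\cE}/Z$ with respect to Lebesgue measure on $\mathcal B$.

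By the Gaussian Poincar\'e inequality, $\log Z$, $\max_{\mathcal B}\cE$ and $\max_{\mathcal B}E_\eta$ have variance $O(N)$. For $(v_0,v)$ close enough to $(0,\vartheta)$, our choices and (\ref{soft}) give
\begin{equation}\label{sel}
\max\cE\ge\max E_\eta-C\zeta N/n^2 .
\end{equation}
This holds first with probability bounded below, and then, by concentration and after increasing $C$, with probability tending to one.

The function $\cE$ is $C_n\sqrt N$-Lipschitz. A volume comparison shows that Gibbs samples lie within $C_nN\beta^{-1}\log\beta$ of $\max\cE$, outside a set of exponentially small weight. Choose $\beta\ge n\eta^{-4}$ so that this is less than $N\min(\eta,\zeta/n^2)$.

The function $\log Z+\beta\zeta M|v|^2$ is convex in $(v_0,v)$. Pass to a subsequence along which its mean, divided by $N$, converges. Take for $(v_0,v)$ a point where the limit is differentiable, with $|v_0|\le\tau/4$. By Chernoff's bound, $|x|^2/N$ and $\Theta(x)$ then concentrate exponentially at deterministic values $T$ and $\bar\Theta$.

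Now (\ref{sel}) gives $|\bar\Theta-\vartheta|\le C/n$ and $E_\eta(x)\ge\max E_\eta-CN/n$ for Gibbs samples. Lemma~\ref{geo}(iii) gives $T\ge c$, and (\ref{soft}) gives $\sum F_\mu^2\le CN$. Put
\[
V=V_\eta+2\zeta(\bar\Theta-v)\cdot\psi .
\]

\emph{Step 2: one constraint.}
Let $\langle\cdot\rangle_-$ be the Gibbs average with the last constraint omitted from $E_\eta$ and from $\Theta$. By Jensen's inequality this changes $\E\log Z$ by $O(1)$. The limiting free energy is therefore the same, and so is the concentration of $|x|^2/N$ and $\Theta$. Restoring the constraint reweights the measure by $e^{-\beta V(h_M)+o(1)}$, where the error is bounded and tends to zero in probability. The field $h_M(x)$ is Gaussian, is independent of $\langle\cdot\rangle_-$, and has covariance $x\cdot x'/N$.

We use two known results.

(1) \emph{Ultrametricity} \cite{P13,Pbook}. Suppose $\log Z$ has variance $O(N)$. One can add to the log-density an independent term $N^{2/5}\sum_k2^{-k}a_kg_k(x/|x|)$, where the $g_k$ are independent Gaussian fields with $\E g_k(e)g_k(e')=(e\cdot e')^k$, and choose $a_k\in[1,2]$ so that every limit of the overlap array satisfies the Ghirlanda--Guerra identities. The proof in \cite{Pbook} uses only that the normalised self-overlap is one. Such an array is nonnegative and ultrametric. It is determined by the law of one overlap, and is a limit of the arrays of finite Ruelle cascades.

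(2) \emph{Reweighting of cascades} \cite{BS,Pbook}. On a finite cascade, reweighting by $e^{-\beta V(h)}$ leaves the law of the sampled tree unchanged. It multiplies the law of the field increment between consecutive levels $t>s$ by $\exp\{y[\Phi(s,X_s)-\Phi(t,X_t)]\}$, conditionally independently on distinct branches. By Girsanov's formula this is the diffusion (\ref{sde}), as in \cite{AJ}.

Apply (1) to $\langle\cdot\rangle_-$, and add the same term to $\langle\cdot\rangle$. Its supremum is $O(N^{9/10})$ in probability, so the exponential estimates of Step 1 survive. Along a further subsequence, let $\pi$ be the limiting law of $t_{12}=|x^1-x^2|^2/2N$ for two replicas.

By Jensen's inequality, $\langle e^{-\beta V}\rangle_-$ is bounded away from zero in probability. Approximating its inverse powers by polynomials shows that reweighted expectations are continuous in the law of the overlap array.

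The law of (\ref{sde}) is also continuous in $\pi$, because $\Phi''$ is bounded uniformly in $\pi$. To see this bound, note that $\Phi''\ge-\sup V''$, and that $\Phi$ is within a bounded distance of the concave solution for $V_\eta$. Hence $\Phi'$ is Lipschitz up to a bounded term, and $X_0$ has bounded variance from any starting point. Then use $\Phi''\le\sup|V''|+\beta\operatorname{Var}V'(X_0)$.

By (2), therefore, $(t_{12},h_M^1,h_M^2)$ converges under $\E\langle\cdot\rangle$ to $(t,X_0^1,X_0^2)$. Here $t$ has law $\pi$, and the two copies of (\ref{sde}) coincide on $[t,T]$ and then evolve independently.

Up to bounded factors, the weight is a decreasing function of $\dist(h_M,I)$. Hence $\E\langle h_M^4\rangle\le C_n$, and the convergence extends to quadratic test functions. Symmetry between the constraints now gives (i), and with Lemma~\ref{geo}(iv) it gives (ii). Projecting the two replicas on $\cP$ moves them by at most $C\eta\sqrt N$, which gives (iv).

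\emph{Step 3: the sum rule.}
Let $x^\epsilon=x^1+\epsilon(x^1-x^2)$ with $|\epsilon|\le1/2$. This point lies in $\mathcal B$ with probability tending to one. A change of variables at fixed $x^2$ gives
\[
\big\langle(1+\epsilon)^Ne^{\beta[\cE(x^\epsilon)-\cE(x^1)]}\mathbf 1_{x^\epsilon\in\mathcal B}\big\rangle\le e^{o(N)} .
\]
Apply Markov's inequality and expand $\cE$, whose gradient is $C_n$-Lipschitz. Letting $N\to\infty$ and then $\epsilon\to0$ from both sides gives
\[
\frac\beta N\,(x^1-x^2)\cdot\nabla\cE(x^1)\to-1\quad\text{in probability}.
\]
We have $\nabla\cE=\nabla H+2v_0x-A^TV'(Ax)+o(\sqrt N)$ in probability. Symmetrising in the replicas and using (\ref{curv}), we get
\[
\beta^{-1}+\tfrac\tau2t_{12}-o(1)\le\frac1{2N}\sum_\mu(h^1_\mu-h^2_\mu)\big(V'(h^1_\mu)-V'(h^2_\mu)\big)\le\beta^{-1}+2Lt_{12}+o(1).
\]
Multiply by a nonnegative continuous function of $t_{12}$ and average. Step 2 gives (\ref{rule}) for $\pi$-almost every $t$. Since $K$ is continuous, it holds on the whole support.
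\end{proof}

\paragraph{The integrated sum rule --}
Note that $\pi(\{0\})=0$ by (\ref{rule}), so $\lambda(t)>0$ for $t>0$. Put
\[
\phi=-\lambda\Phi'',\qquad Y(t,h)=h+\lambda(t)\,m(t,h).
\]
Differentiating (\ref{pde}) twice gives
\begin{equation}\label{kpp}
\partial_t\phi=\tfrac12\phi''+ym\,\phi'+\frac y\lambda\,\phi(1-\phi).
\end{equation}
A subscript $t$ denotes evaluation at $(t,X_t)$. By It\^o's formula,
\begin{equation}\label{ito}
dY_t=(1-\phi_t)\,dB,\qquad dm_t=-\frac{\phi_t}\lambda\,dB,\qquad d\phi_t=-\frac y\lambda\,\phi_t(1-\phi_t)\,|dt|+\phi'_t\,dB .
\end{equation}
At $t=0$ we have $Y_0=X_0$, $m_0=-V'(X_0)$ and $\phi_0=0$. Hence
\[
K(t)=\int_0^t\frac{\E[\phi_s(1-\phi_s)]}{\lambda(s)}\,ds,\qquad\E\phi_t=\int_0^ty\,dK .
\]
Integrating the lower bound in (\ref{rule}) against $\beta\pi$ over $[0,t]$ gives
\begin{equation}\label{int}
\alpha\,\E\phi_t\ge1-\frac{y(t)}\beta+\alpha\,y(t)K(t)+\frac\tau2\big(\lambda(t)-t\,y(t)\big).
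\end{equation}

The maximum principle gives $\phi\le1$, so (\ref{int}) at $t=T$ gives $\lambda\le C$. We have $\Phi''\le C/n$ at $t=0$. Comparison with the equation $\dot z=yz^2$ preserves this bound, with a larger $C$, for large $n$. Thus
\begin{equation}\label{ricc}
-C\lambda/n\le\phi\le1,\qquad|\Phi''|\le C/\eta .
\end{equation}
Concavity gives $ty\le\lambda$. So (\ref{int}) and (\ref{ricc}) imply $\alpha\E\phi_t\ge1-o(1)$ as $n\to\infty$, uniformly for $t\ge s_n:=\beta^{-1/2}$. Since $\E m_0^2\le C$, it follows from (\ref{ito}) that
\begin{equation}\label{pn}
\int_{s_n}^T\lambda^{-2}\,dt\le C .
\end{equation}

\paragraph{The jamming limit and isostaticity --}
Now label these objects by $n$, and let $n\to\infty$ along a subsequence. Unlabelled symbols will denote the limits. We have $T_n\to T>0$, and $\lambda_n\to\lambda$ locally uniformly for $t>0$. The limit is concave and nondecreasing, with right derivative $y$. By (\ref{pn}),
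\[
p(t):=\int_0^t\lambda(s)^{-2}\,ds\le C,\qquad\text{and hence}\quad\lambda(t)\ge c\sqrt t .
\]

Away from $t=0$, the $y_n$ are bounded and the $m_n$ are uniformly Lipschitz in $h$. The $m_n$ are also locally bounded, because $m^n_t$ and $X^n_t$ are bounded in $L^2$. By interior parabolic estimates we may assume that $m_n\to m$ locally uniformly, together with all $h$-derivatives. The limit satisfies (\ref{kpp}) and (\ref{ito}), with $0\le\phi\le1$.

From now on we measure $h$ from the lower wall, so that $I=[0,2w]$ with $w\le\infty$. For the potential $V_\eta$, the solution of (\ref{pde}) is concave and symmetric about $w$ (increasing if $w=\infty$). Its third derivative is nonnegative for $h<w$, by the maximum principle. This solution differs from $\Phi_n$ by at most $C/n$. In the limit, therefore,
\begin{equation}\label{shape}
m\ge0\quad\text{and}\quad\phi'\le0\qquad\text{for }h\le w .
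\end{equation}
We state estimates for the lower half $h\le w$. The upper half is its mirror image.

Drive all the processes by the same Brownian motion. Then $X_t^n$, $m_t^n$, $Y_t^n$ and $\phi^n_t$ converge in $L^2$ for each $t>0$. The limiting martingales $Y$ and $m$ have quadratic variation at most $t$ and $p(t)$ respectively on $[0,t]$. They therefore have terminal values $Y_0,m_0$, and sub-Gaussian increments with these variances.

Since $\E(Y^n_0-Y^n_t)^2\le2t$, we get $Y_0^n\to Y_0$ in $L^2$. Also $m_0^n\to m_0$ weakly in $L^2$. It follows that $K_n\to K$ locally uniformly for $t>0$, where
\[
K(t)=-\E\operatorname{Cov}(Y_0,m_0\,|\,\cF_t)\ge0 .
\]
Thus (\ref{int}) holds in the limit, without the term $y/\beta$.

The relation $m_0^n=-V_n'(Y^n_0)$ passes to the limit as follows. We have $Y_0\in I$; we have $m_0\ge0$ unless $Y_0=2w$; and we have $m_0\le0$ unless $Y_0=0$. These facts hold from every starting point $(t,h)$, because $X_t$ has a positive density and $(Y_0,m_0)$ is $L^2$-continuous in $h$. In particular $Y(t,h)\in I$. Since $Y'=1-\phi$ is monotone for $h\le w$, this forces $\phi(t,-\infty)=1$.

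Call $\{Y_0\in\partial I\}$ a \emph{contact}. By Lemma~\ref{cav}, $r(Y_0)$ has the gap law of $\nu$, and $\PP(\text{contact})\le1/\alpha$.

For $2\sqrt t\le h\le w$ we have $h\le Y(t,h)\le w$. The conditional probability $q$ of a contact is then at most $2e^{-h^2/2t}$. By Cauchy--Schwarz, $m^2\le q(m^2+p)$. Therefore
\begin{equation}\label{tail}
0\le m(t,h)\le2\sqrt{p(t)}\;e^{-h^2/4t}.
\end{equation}
Put $u_t=\sqrt t\log(1/t)$, and write $O(t^\infty)$ for a quantity smaller than every power of $t$. By (\ref{shape}), $\phi(t,h)\le2\lambda\,m(t,h/2)/h$. Hence
\begin{equation}\label{far}
m(t,h),\ \phi(t,h)=O(t^\infty)\qquad\text{for }u_t/4\le h\le w .
\end{equation}

By (\ref{ito}), $\phi_t$ is a bounded supermartingale. Let $\phi_{0+}$ be its limit as $t\to0$. Off the contact event, $m_0=0$ and $X_t\to Y_0$, so $\phi_{0+}=0$ by (\ref{far}). Letting $t\to0$ in (\ref{int}) gives
\[
1+\tfrac\tau2\,\lambda(0+)\le\alpha\,\E\phi_{0+}\le\alpha\,\PP(\text{contact})\le1 .
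\]
This proves part (a). It also shows that $\lambda(0+)=0$ and $\phi_{0+}=\mathbf 1_{\rm contact}$. Consequently, for almost every $h$,
\begin{equation}\label{rho}
1-\phi(t,h)\le\rho(t,h):=\PP(\text{no contact}\mid X_t=h).
\end{equation}

Let $\cS\subset(0,T)$ be the support of the measure $-dy$. Since $\lambda(0+)=0$ and $\lambda\ge c\sqrt t$, the function $y$ is unbounded, so $\cS$ accumulates at zero. Each point of $\cS$ is a limit of points of $\operatorname{supp}\pi_n$. Lemma~\ref{cav}(iv) therefore proves part (d), and (\ref{rule}) gives
\begin{equation}\label{onS}
\tfrac\tau2\,t\le\alpha K(t)\le2Lt\qquad(t\in\cS).
\end{equation}

\paragraph{A flat initial condition --}
Fix $t_0\le T/2$ small enough that $\phi(t,u_t)\le1/2$ for $t\le t_0$. Let $\hat\PP$ be the $\sigma$-finite law of the diffusion started at time $t_0$ from Lebesgue measure, and let $Q(t,h)$ be the density of $X_t$ under $\hat\PP$.

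For fixed noise, the map $X_{t_0}\mapsto X_t$ is increasing, with derivative $\exp(-\int_t^{t_0}y\phi_s/\lambda\,ds)$. This derivative lies between $\lambda(t)/\lambda(t_0)$ and $1$. Hence
\begin{equation}\label{Qb}
1\le Q(t,h)\le\lambda(t_0)/\lambda(t)\le Ct^{-1/2}.
\end{equation}
The density solves $-\partial_tQ=\frac12Q''-(ymQ)'$. Its derivative solves
\[
-\partial_tQ'=\tfrac12Q'''-ym\,Q''+\frac{2y}\lambda\,\phi\,Q'+\frac y\lambda\,\phi'Q .
\]
It vanishes at $t=t_0$, and at $h=w$ if $w<\infty$. The source term is nonpositive by (\ref{shape}). So $Q(t,\cdot)$ is nonincreasing for $h\le w$.

The next lemma shows that $\hat\PP$ and $\PP$ give the same exponents.

\begin{lemma}\label{comp}
For each $\epsilon>0$ there is $t_\epsilon>0$ with the following property. Let $0\le s\le t_\epsilon$. Let $\Omega$ be an event determined by the path on $[0,s]$, on which $|m_s|\le1$ and $r(Y_s)\le1$. Then
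\[
c\,\PP(\Omega)\le\hat\PP(\Omega)\le C_\epsilon\,\PP(\Omega)^{1-\epsilon}.
\]
\end{lemma}

\begin{proof}
Let $P(t,h)$ be the density of $X_t$ under $\PP$. The drift is Lipschitz on $[t_0,T]$, so $P(t_0,\cdot)$ is bounded and $P(T/2,h)\ge ce^{-Ch^2}$. The first inequality follows.

Put $k(t,h)=\max(|m|,|Y|)$. We claim that, uniformly in $t\le T/2$ and $D\ge1$,
\begin{equation}\label{Plow}
P(t,h)\ge ce^{-CD^2}\qquad\text{if }k(t,h)\le D .
\end{equation}
Start two paths at time $T/2$ from $\pm C_1D$, with the same noise and $C_1$ large. Since $Y\ge0$, the left path starts with $m\ge C_1D/\lambda(T/2)$. With probability at least $3/4$ it has $m_t>D$, and then it lies to the left of $h$. The right path lies to the right of $h$ with probability at least $3/4$. For $w<\infty$ this is the mirror argument, and for $w=\infty$ one uses the martingale $Y$. So with probability at least $1/2$, the preimage of $h$ under the flow is in $[-C_1D,C_1D]$. The flow is contracting, which gives (\ref{Plow}).

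Now let $U(h)=\PP(\Omega\mid X_{t_\epsilon}=h)$ and $\delta=\max(t_\epsilon,p(t_\epsilon))$. If $k=k(t_\epsilon,h)$ exceeds a constant $D_0$, then $\Omega$ requires one of the martingales to move by $k/2$. So $U\le2e^{-k^2/8\delta}$. Also $|h|\le Ck$. With (\ref{Plow}) we obtain, for $D\ge D_0$,
\[
\int U\,dh\le Ce^{CD^2}\,\PP(\Omega)+Ce^{-D^2/16\delta}.
\]
Take $D^2=\max\{D_0^2,16\delta\log(1/\PP(\Omega))\}$, with $t_\epsilon$ so small that $16C\delta\le\epsilon$. Finally, $\hat\PP(\Omega)\le C_\epsilon\int U\,dh$ by (\ref{Qb}).
\end{proof}

Let $\hat G(u)=\hat\PP(0<r(Y_0)\le u)$. Since $\lambda(0+)=0$, we have $X_t\to Y_0$. So $Q(t,h)\,dh$ converges vaguely on $(0,w)$ to the law of $Y_0$ under $\hat\PP$, with domination supplied by the tail bound on $U$. Thus $\hat G$ has a nonincreasing density $\hat g\ge1$ near zero. Lemma~\ref{comp} gives
\begin{equation}\label{GG}
G(u)\le C\hat G(u),\qquad G(u)=u^{o(1)}\,\hat G(u).
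\end{equation}

\paragraph{The gap bound --}
We now prove the two inequalities (\ref{pair}). Write $f\lesssim g$ if $f\le t^{-o(1)}g$ as $t\to0$, and $f\approx g$ if this holds in both directions.

\begin{lemma}\label{first}
For small $t$, $\hat G(u_t)\ge c\,\lambda(t)$.
\end{lemma}

\begin{proof}
By part (a), $\E\phi_t-1/\alpha\le\E[\phi_t;\text{no contact}]$. If $u_t/4\le X_t\le w$, then $\phi_t=O(t^\infty)$. If $X_t<u_t/4$, then $Y_t\le u_t/2$, and the final gap exceeds $u_t$ with conditional probability $O(t^\infty)$. So (\ref{int}) gives
\[
\alpha\,G(u_t)\ge\alpha\,yK+\tfrac\tau2(\lambda-ty)-O(t^\infty).
\]
The error is negligible, because $\lambda\ge c\sqrt t$. This proves the claim when $ty\le\lambda/2$. By (\ref{onS}) it also proves it when $t\in\cS$.

In the remaining case, let $\bar t$ be the smallest point of $\cS$ above $t$. It tends to zero with $t$. The function $\lambda$ is affine on $[t,\bar t]$, so $\lambda(\bar t)\ge y(t)\,\bar t\ge\lambda(t)\,\bar t/2t$. By concavity of $\hat G$,
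\[
\hat G(u_t)\ge\sqrt{t/\bar t}\;\hat G(u_{\bar t})\ge c\sqrt{t/\bar t}\;\lambda(\bar t)\ge c\,\lambda(t).\qedhere
\]
\end{proof}

The second inequality comes from the density of fields averaged across the front of $\phi$:
\[
\Gamma(t)=\int_{-\infty}^w|\phi'(t,h)|\,Q(t,h)\,dh .
\]

\begin{lemma}\label{mono}
The function $\sqrt{\lambda(t)}\,\Gamma(t)$ is nonincreasing on $(0,t_0]$. In particular $\Gamma\ge c\lambda^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\omega=-\phi'$, which is nonnegative for $h\le w$. Differentiate (\ref{kpp}) and use $(ym)'=-y\phi/\lambda$:
\[
\partial_t\omega=\tfrac12\omega''+ym\,\omega'+\frac y\lambda(1-3\phi)\,\omega .
\]
The transport and diffusion terms are adjoint to those in the equation for $Q$. Integration by parts gives, for almost every $t$,
\[
-\frac{d\Gamma}{dt}=\frac y\lambda\int_{-\infty}^w(3\phi-1)\,\omega\,Q\,dh-\tfrac12\,\omega'(w)\,Q(w).
\]
The boundary term is absent if $w=\infty$. Otherwise it is nonnegative, since $\omega(w)=0$ and $\omega\ge0$ to the left of $w$. There is no contribution from infinity: use a cutoff, noting that $\omega$ is integrable, $Q$ and $Q'$ are bounded, and $m$ grows at most linearly.

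Under the measure $\omega\,dh$, the variable $\phi$ is uniformly distributed on an interval $[\phi(t,w),1]$. Its mean is therefore at least $1/2$. Both $\phi$ and $Q$ are nonincreasing in $h$, so Chebyshev's correlation inequality gives
\[
\int_{-\infty}^w(3\phi-1)\,\omega\,Q\,dh\ge\tfrac12\,\Gamma .
\]
Hence $-d\log\Gamma\ge\frac12\,d\log\lambda$. Finally, $\Gamma(t_0)\ge1/2$.
\end{proof}

\begin{lemma}\label{second}
$\hat G(3u_t)\gtrsim\sqrt t\;\Gamma(t)$.
\end{lemma}

\begin{proof}
Let $S=\sup_{h\le u_t}(1-\phi)Q$, which is at least $1/2$. Use $z=1-\phi$ as the integration variable. By (\ref{Qb}) and (\ref{far}),
\[
\Gamma\le\int_0^1\min\big(S/z,\,Ct^{-1/2}\big)\,dz+O(t^\infty)\le CS\log(1/t).
\]
By (\ref{rho}), there is $h\le u_t$ with $\rho(t,h)\,Q(t,h)\ge S/2$. In particular $\rho(t,h)\ge c\sqrt t$.

Let $\tilde h\in[h-\sqrt t,h]$, so that $Q(t,\tilde h)\ge Q(t,h)$. On $[t/2,t]$ the drift is $(2/t)$-Lipschitz, because $y(s)/\lambda(s)\le1/s$. The path from $\tilde h$ can therefore be made to join the path from $h$ at time $t/2$ by an extra drift of size at most $4/\sqrt t$. The corresponding Girsanov density has bounded moments of every order. H\"older's inequality gives $\rho(t,h)\le C_\epsilon\,\rho(t,\tilde h)^{1-\epsilon}$ for every $\epsilon>0$. Since $\rho(t,h)\ge c\sqrt t$, this means $\rho(t,\tilde h)\gtrsim\rho(t,h)$.

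From any such $\tilde h$ we have $Y_t\le2u_t$, so the final gap exceeds $3u_t$ with probability $O(t^\infty)$. Integrating over $\tilde h$ gives $\hat G(3u_t)\gtrsim\sqrt t\,S$.
\end{proof}

Lemmas \ref{first}--\ref{second} give
\[
\hat G(3u_t)^3\gtrsim\lambda(t)\cdot\frac t{\lambda(t)}=t .
\]
Together with (\ref{GG}), this proves part (b).

\paragraph{Convergence of the forces --}
So far $m_0^n\to m_0$ only weakly. We show that the convergence is strong. It then follows that a jamming law $\nu$ is the law of $(r(Y_0),|m_0|)$.

Suppose the convergence is not strong. Then, along a subsequence, there is $\delta>0$ such that $\E(m_0^n-m^n_t)^2\ge2\delta$ for each fixed $t>0$ and large $n$. By (\ref{ricc}), the interval $[0,s_n]$ contributes at most $Cs_n\eta^{-2}\to0$. Hence $\int_{s_n}^t\lambda_n^{-2}\in[\delta,C]$.

The martingale $m$ is not constant, since $\E\phi_s\ge1/\alpha$. After a reflection if necessary, there is thus $\epsilon>0$ such that $\Omega=\{\epsilon\le m_t\le1/\epsilon\}$ has probability at least $\epsilon$ for all small $t$. As $t\to0$, both $\PP(\Omega,\,Y_0\ne0)$ and $\E[1-\phi_t;\Omega]$ tend to zero.

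By (\ref{ito}) and (\ref{ricc}), $\phi^n$ is a supermartingale up to a total drift $C/n$. Apply this on $\Omega^c$, and use $\E\phi^n_s\ge1/\alpha-o(1)$. Uniformly for $s\in[s_n,t]$,
\[
\E[1-\phi^n_s;\Omega]\le\E[1-\phi_t;\Omega]+\big(\E\phi_t-1/\alpha\big)+o(1).
\]
The right side vanishes as $n\to\infty$ and then $t\to0$. On $\Omega$, therefore, $m_0^n-m_t^n$ is close in $L^2$ to $-\int_{s_n}^tdB/\lambda_n$. This is a Gaussian variable independent of $\Omega$, with variance at least $\delta$. So $\PP(\Omega,\,m_0^n\le-1)$ stays bounded below. But $m_0^n\le-1$ requires $Y_0^n\ge2w$, whose probability on $\Omega$ vanishes in the same limit. This is a contradiction.

\paragraph{Marginal stability --}
Assume the hypothesis of part (c), and put $a=(1-\gamma)/2$. By part (b), $0<a\le1/3$. By (\ref{GG}), $\hat G(u)=u^{2a+o(1)}$. Since $\hat g$ is nonincreasing, for every $\epsilon\in(0,1)$,
\[
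\frac{\hat G(u^{1-\epsilon})-\hat G(u)}{u^{1-\epsilon}}\le\hat g(u)\le\frac{\hat G(u)}u .
\]
Hence $\hat g(u)=u^{2a-1+o(1)}$.

\emph{The front density.}
Paths ending in $[2u_t,3u_t]$ have $X_t\in[u_t,4u_t]$, except for $\hat\PP$-mass $O(t^\infty)$. This follows from (\ref{far}), (\ref{Qb}) and the sub-Gaussian bounds on $Y$ and $m$. Since $Q$ is monotone, $Q(t,u_t)\ge c\,\hat g(3u_t)$. Also $\Gamma(t)\ge Q(t,u_t)/2$. With Lemma~\ref{second}, this gives
\begin{equation}\label{Gam}
Q(t,u_t)\approx\Gamma(t)\approx t^{a-1/2}.
\end{equation}

\emph{The susceptibility.}
We claim that $\lambda(t)\approx t^a$. Lemma~\ref{first} gives the upper bound.

For the lower bound, let $\Omega_t=\{2\sqrt t\le X_t\le3\sqrt t\}$. By (\ref{tail}), Lemma~\ref{comp} applies to this event. With (\ref{Gam}) it gives $\PP(\Omega_t)\gtrsim t^a$.

The function $\lambda m$ is at least $\max(-h,0)$ for $h\le w$, and satisfies
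\[
\partial_t(\lambda m)=\tfrac12(\lambda m)''+y(1-\phi)\,m\ge\tfrac12(\lambda m)''.
\]
Comparison with the heat equation on $[t/2,t]$, with zero boundary value at $w$, gives
\begin{equation}\label{mlow}
m_t\ge c\sqrt t/\lambda(t)\qquad\text{on }\Omega_t .
\end{equation}
By (\ref{ito}), the quantity $-\operatorname{Cov}(Y_0,m_0\,|\,\cF_t)$ is nonnegative. It is also at least $m_tY_t$, because $m_0Y_0\le0$. Therefore $K(t)\ge c\,t\,\PP(\Omega_t)/\lambda(t)$. By (\ref{onS}), $\lambda(t)\gtrsim t^a$ for $t\in\cS$.

For $t\notin\cS$, define $\bar t$ as in Lemma~\ref{first}, and write $\lambda(s)=\ell+ys$ on $[t,\bar t]$. Let $s$ be the point of this interval closest to $\ell/y$. Then
\[
\lambda(s)\le2\lambda(t),\qquad\lambda(\bar t)/\lambda(s)\ge\bar t/2s .
\]
Lemma~\ref{mono} and (\ref{Gam}) give
\[
(\bar t/2s)^{1/2}\le\Gamma(s)/\Gamma(\bar t)\lesssim(\bar t/s)^{1/2-a}.
\]
Since $a>0$, this forces $\bar t/s\lesssim1$. By concavity, $2\lambda(t)\ge\lambda(s)\ge(s/\bar t)\,\lambda(\bar t)\gtrsim t^a$, which proves the claim.

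It follows that $p(t)\approx t^{1-2a}=t^\gamma$. Moreover, (\ref{Qb}) gives $\Gamma\le C/\lambda$, so $1/2-a\le a$. Thus $\gamma\le1/2$.

\emph{Lower bound on weak forces.}
On $\Omega_t$, (\ref{tail}) and (\ref{mlow}) give $\sqrt{p(t)}\lesssim m_t\le2\sqrt{p(t)}$. The conditional probability that $m_0\ne0$ is therefore at least $m_t^2/(m_t^2+p)\gtrsim1$. Also $|m_0|\le\sqrt{p(t)}\log(1/t)$, except with conditional probability $O(t^\infty)$. Hence
\[
W\big(\sqrt{p(t)}\log(1/t)\big)\gtrsim t^a,\qquad\text{that is,}\qquad W(f)\ge f^{2a/\gamma+o(1)} .
\]

\emph{Upper bound on weak forces.}
It suffices to treat the lower wall. We first show that, for fixed $D$ and small $t$,
\begin{equation}\label{weak}
\PP\big(|m_t|\le D\sqrt{p(t)},\ Y_t\le u_t\big)\le C_D\,G(2u_t).
\end{equation}
Condition on $\cF_t$, on this event, and write
\[
m_0-m_t=-\int_0^t\frac{dB}\lambda+\int_0^t\frac{1-\phi_s}\lambda\,dB .
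\]
The first term is Gaussian with variance $p$. It is below $-(D+1)\sqrt p$ with probability $c_D>0$. We have $m_0\ge0$ except with probability $O(t^\infty)$. So the second term is at least $\sqrt p$ with probability at least $c_D/2$. By (\ref{rho}), its second moment is at most $\rho(t,X_t)\,p$. Hence $\rho(t,X_t)\ge c_D/2$. The final gap is at most $2u_t$, except with probability $O(t^\infty)$. This proves (\ref{weak}).

Define $\sigma_j$ by $p(\sigma_j)=4^{-j}$. Fix $\epsilon\in(0,1)$, and for a large integer $k$ let $J=\{j:(1-\epsilon)k\le j\le k\}$. Put $\Delta_j=m_{\sigma_{j+1}}-m_{\sigma_j}$ for $j<k$, and $\Delta_k=m_0-m_{\sigma_k}$. The quadratic variation bound gives $\E[e^{2^j|\Delta_j|}\mid\cF_{\sigma_j}]\le e^2$. If $|m_0|\le2^{-k}$, then
\[
\sum_{j\in J}2^j|m_{\sigma_j}|\le2+2\sum_{j\in J}2^j|\Delta_j| .
\]
So the probability that $|m_0|\le2^{-k}$ while $|m_{\sigma_j}|>D2^{-j}$ for all $j\in J$ is at most $e^{1+(2-D/2)|J|}$. For a large $D=D(\epsilon)$, this is at most $2^{-10k}$.

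A path with $Y_0=0$ has $Y_{\sigma_j}\le u_{\sigma_j}$ for all $j\in J$, outside an event of probability smaller than every power of $2^{-k}$. By (\ref{weak}), and since $\sigma_j=4^{-j/\gamma+o(j)}$,
\[
W(2^{-k})\le C_D\sum_{j\in J}G(2u_{\sigma_j})+C\,2^{-10k}\le2^{-(1-\epsilon)(2a/\gamma)k+o(k)} .
\]
The last step uses $2a/\gamma\le2$. Letting $\epsilon\to0$ and combining with the lower bound, we obtain $W(f)=f^{1+\theta+o(1)}$ with
\[
1+\theta=\frac{2a}\gamma=\frac{1-\gamma}\gamma .
\]
This is $\gamma=1/(2+\theta)$, which proves part (c) and completes the proof of the Theorem. \qed

\end{document}
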